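# A Diophantine law for stabilizing horizons in a class of discrete time linear regulator problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-plus fundamental solution of a linear regulator problem serves every terminal payoff at once. This paper asks whether a horizon can do the same. If receding horizon feedback is stabilizing for every concave quadratic terminal payoff, must it be stabilizing for every concave terminal payoff maximized at the origin? The answer is no. The gap is determined, as the input weight $\gamma^2$ grows, for controllable, Lyapunov stable, single input plants with a strictly concave quadratic running payoff. If the only eigenvalues on the unit circle are a non-real pair $e^{\pm2\pi i\alpha}$, then quadratic payoffs require a horizon $O(\log\gamma)$, whereas concave payoffs require, within constant factors,
$$\max_{q\ge1}\ \min\{1/\mathrm{dist}(q\alpha,\mathbb Z),\ \gamma/q\}.$$
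This has order $\sqrt\gamma$ exactly when $\alpha$ is badly approximable, and order $\gamma$ exactly when $\alpha$ is rational. For every other plant in the class, the two horizons are both $O(\log\gamma)$ or both of order $\gamma$.

## I. Introduction

A linear regulator problem with a quadratic terminal payoff is solved by a difference Riccati equation. Zhang and Dower [1], [2], following McEneaney [3], removed the restriction to quadratic payoffs by means of a max-plus fundamental solution. This is a single quadratic kernel from which the value function for any terminal payoff can be recovered. Under the conditions of [1], the terminal payoff survives in the infinite horizon limit only as an additive constant. It is natural to ask how long a horizon must be before the terminal payoff is harmless to the feedback, and whether quadratic payoffs suffice to find that horizon.

Stability of receding horizon feedback is often secured by designing the terminal payoff [4]. Sufficiently long horizons are known to be stabilizing for general terminal costs [5], [6], and the influence of the terminal cost is studied further in [7], [8]. These results do not compare the least horizons needed for quadratic and non-quadratic payoffs. That comparison resembles Kalman's conjecture, which fails for general discrete time feedback systems [9], [10]. Here, however, the loop and its nonlinearity both arise from an optimal control problem, and both change with the horizon.

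In this paper, the least horizon $N_{\mathscr Q}$ that stabilizes for all concave quadratic payoffs is compared with its counterpart $N_{\mathscr C}$ for all concave payoffs maximized at the origin. For controllable, Lyapunov stable, single input plants with a strictly concave quadratic running payoff, the following classification is proved as $\gamma\to\infty$.

| Eigenvalues on the unit circle | $N_{\mathscr Q}$ | $N_{\mathscr C}$ |
|---|---|---|
| at most one | $O(\log\gamma)$ | $O(\log\gamma)$ |
| exactly $e^{\pm2\pi i\alpha}$, $0<\alpha<\frac12$ | $O(\log\gamma)$; $O(1)$ for second order plants | $\asymp D_\alpha(\gamma)$ |
| all other cases | $\asymp\gamma$ | $\asymp\gamma$ |

Here, with $\|\cdot\|_{\mathbb Z}$ the distance to the nearest integer and $1/0=\infty$,
$$D_\alpha(\gamma)\doteq\max_{q\in\mathbb Z_{>0}}\min\left\{\frac1{\|q\alpha\|_{\mathbb Z}},\ \frac\gamma q\right\}.\tag{1}$$
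The middle row is the main result. Its lower bound comes from piecewise affine payoffs that create attracting periodic orbits. The idea of fitting a monotone map or convex function to a prescribed cycle is taken from [10]–[12]. The matching upper bound comes from a quantitative, sampled form of Bendixson's divergence argument.

Section II states the problem, and Section III represents the closed loop via the fundamental solution. Section IV proves the classification. Examples and conclusions follow in Sections V and VI. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm or the $\ell_2$ norm of a sequence, and $|x|_M^2\doteq x^TMx$. The notation $M_1\le\nabla^2V\le M_2$ means that $V-\frac12|\cdot|^2_{M_1}$ and $\frac12|\cdot|^2_{M_2}-V$ are convex.

## II. Linear regulator problems with a receding horizon

### A. Optimal control problem

Consider the system $x_{t+1}=Ax_t+Bw_t$, with $x_t\in\mathbb R^n$ and $w_t\in\mathbb R^m$, and the value function
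$$W_K(x)\doteq\sup_w\left\{\sum_{j=0}^{K-1}\left(\tfrac12x_j^T\Phi x_j-\tfrac{\gamma^2}2|w_j|^2\right)+\Psi(x_K)\right\},\qquad x_0=x.\tag{2}$$

**Assumption 2.1.** *$(A,B)$ is controllable, $\Phi=\Phi^T<0$, and $\gamma\ge1$.*

**Remark 2.2.** The state weight in [1] is positive definite, and (2) can be put in that form. The Riccati equation with unit weights provides $X>0$ and a gain $\Gamma$ such that
$$|x|^2+|w|^2+|Ax+Bw|_X^2=|x|_X^2+|\tilde w|^2,\qquad \tilde w\doteq(I+B^TXB)^{1/2}(w-\Gamma x).$$
Summing this identity shows that (2) has the same optimal trajectories as the problem with input $\tilde w$, state weight $\Phi+\gamma^2I$, and terminal payoff $\Psi+\frac{\gamma^2}2|\cdot|_X^2$. That weight is positive definite for large $\gamma$.

### B. Terminal payoffs and safe horizons

Let $\mathscr C$ be the set of concave functions $\Psi:\mathbb R^n\to\mathbb R$ with $\Psi\le\Psi(0)=0$, and let $\mathscr Q$ consist of its quadratic members. For $\Psi\in\mathscr C$, problem (2) has a unique optimal input $w^*(x)$. The *closed loop* with horizon $K$ is the map $x\mapsto x^+\doteq Ax+Bw_0^*(x)$.

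A horizon is *safe* for a class of payoffs if, for every payoff in that class, the origin of the closed loop is globally asymptotically stable. The least safe horizons for $\mathscr Q$ and $\mathscr C$ are denoted by $N_{\mathscr Q}\le N_{\mathscr C}$.

Both classes are preserved by $\Psi\mapsto W_1$. By dynamic programming, horizon $K+1$ with payoff $\Psi$ gives the same closed loop as horizon $K$ with payoff $W_1$. Hence, every horizon longer than a safe one is safe.

It is convenient to work with normalized costs, defined by
$$\rho\doteq\gamma^{-2},\qquad Q\doteq-\Phi,\qquad\phi\doteq-\rho\Psi,\qquad V_k\doteq-\rho W_k.$$
The *cost* of a trajectory of length $k$ means $\sum_{j<k}(\rho|x_j|_Q^2+|w_j|^2)$.

## III. Max-plus fundamental solution and the closed loop

### A. Representation of the closed loop

For $k\ge n$, the least cost of a trajectory from $x_0=x$ to $x_k=z$ is a positive definite quadratic form in $(x,z)$. Up to sign and scale, it is the fundamental solution of [1] for the indicator basis. Denote its blocks by $\Theta_k^{ij}$, and complete the square to write it as
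$$|x|^2_{P_k}+|z-F_kx|^2_{\Theta_k^{22}}.$$
Thus $|x|_{P_k}^2$ is the least cost with a free endpoint, and $F_kx$ is the optimal endpoint. Define
$$\Delta_k\doteq F_k^T\Theta_k^{22}F_k=\Theta_k^{11}-P_k,\qquad\mathscr I_k\doteq\{H=H^T:P_k\le H\le\Theta_k^{11}\}.$$
The matrices $P_k$ are nondecreasing in $k$. The matrices $\Theta_k^{11}$ and $\Theta_k^{22}$ are nonincreasing, since resting at the origin costs nothing.

**Lemma 3.1.** *Let $k\ge n$ and $\Psi\in\mathscr C$.*

1. *$V_k$ is continuously differentiable, $\nabla V_k(0)=0$, and $P_k\le\nabla^2V_k\le\Theta_k^{11}$. For any $x,x'$, there is an $H\in\mathscr I_k$ with $\nabla V_k(x)-\nabla V_k(x')=H(x-x')$.*
2. *If $g=\Theta_k^{22}(F_kx-z)$ is a subgradient of $\phi$ at $z$, then $\nabla V_k(x)=P_kx+F_k^Tg$.*
3. *With horizon $k+1$, the state $x^+$ is the unique solution of*
$$x^+=Ax-BB^T\nabla V_k(x^+).\tag{3}$$

*Proof:* Minimizing first over trajectories with a given endpoint yields
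$$V_k(x)=\tfrac12|x|_{P_k}^2+\min_z\left\{\phi(z)+\tfrac12|z-F_kx|^2_{\Theta_k^{22}}\right\}.$$
The last term is a Moreau envelope evaluated at $F_kx$. This envelope is convex and differentiable, with Hessian at most $\Theta_k^{22}$ and gradient $\Theta_k^{22}(F_kx-z)$, where $z$ is the minimizer [13]. This gives item 2 and the Hessian bounds. Also, $V_k$ is minimized at the origin. The matrix $H$ is obtained by averaging the Hessian of a mollification of $V_k$ along the segment from $x'$ to $x$, and passing to a limit in the compact convex set $\mathscr I_k$.

Finally, (3) expresses the first order condition for minimizing the strictly convex function $\frac12|w|^2+V_k(Ax+Bw)$. ∎

### B. Existence of a safe horizon

A safe horizon always exists. The following estimate uses the familiar device of locating a small state on an optimal trajectory, as in [6].

**Theorem 3.2.** *Suppose that $\rho Q\ge\sigma I$ and $\Theta_\nu^{11}\le\beta I$, where $\sigma>0$ and $\nu\ge n$. Then horizon $k+1$ is safe for $\mathscr C$ whenever $k>\nu+\|B\|\beta^2\sigma^{-3/2}$.*

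*Proof:* The optimal free trajectory from $x$ costs at most $\beta|x|^2$. Hence $\sigma|x_j|^2\le\beta|x|^2/(k-\nu)$ for some $j<k-\nu$. Following this trajectory until time $j$, and then steering to the origin, shows that
$$\|\Delta_k\|\le\frac{\beta^2}{\sigma(k-\nu)}.$$
Consequently, $\tau\doteq\|B\|^2\|\Delta_k\|^2<\sigma$.

The limit $P\doteq\lim_jP_j$ lies in $\mathscr I_k$, satisfies $P\ge\sigma I$, and solves the algebraic Riccati equation. Completion of squares gives, for any $w$ and $x^+=Ax+Bw$,
$$\rho|x|_Q^2+|w|^2+|x^+|_P^2\le|x|_P^2+|w+B^TPx^+|^2.$$
In closed loop, $w=-B^THx^+$ for some $H\in\mathscr I_k$. Since $-\Delta_k\le P-H\le\Delta_k$, the last term is at most $\tau|x^+|^2$. The positive definite form $|x|_P^2-\tau|x|^2$ therefore decreases by at least $(\sigma-\tau)|x|^2$ at each step. ∎

## IV. Safe horizons for large input weights

### A. Estimates for the fundamental solution

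The following is assumed throughout this section.

**Assumption 4.1.** *$m=1$, and the powers of $A$ are bounded.*

Choose coordinates $x=(u,s)$ in which
$$A=\mathrm{diag}(U,S),\qquad B=(b_u,b_s),\qquad U^TU=I,\qquad\|S\|<1.$$
Either block may be absent. By controllability, the eigenvalues of $U$ are simple. An *undamped mode* is a real eigenvalue of $U$ or a non-real conjugate pair.

The data $A,B,\Phi$ are fixed, and $\gamma$ is always taken sufficiently large. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on these data and may change from line to line.

**Lemma 4.2.** *Suppose that $n\le k\le\gamma$ and $\|S^k\|\le\rho$. Then every $H\in\mathscr I_k$ satisfies*
$$\|H\|\le C/k,\qquad H_{uu}\ge c\rho kI,\qquad|H(0,s)|\le C\rho|s|\quad\text{for all }s.\tag{4}$$
*Furthermore,*
$$\|P_k\|\le C\rho k,\qquad(\Delta_k)_{uu}\ge(c/k-C\rho k)I,\qquad|\Delta_k(0,s)|\le C\rho|s|.\tag{5}$$

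*Proof:* Note that $\rho k\le1/k$, and that every trajectory satisfies
$$|x_j-A^jx_0|\le|B|\sqrt j\,\|w\|.\tag{6}$$
The zero input gives $\|P_k\|\le C\rho k$. By (6), steering $(u,0)$ to the origin requires $\|w\|^2\ge c|u|^2/k$. This proves the second bound in (5).

On any trajectory from $(u,0)$, either $\|w\|^2\ge c|u|^2/k$, or $|u_j|\ge|u|/2$ for all $j<k$. In both cases the cost is at least $c\rho k|u|^2$. This proves the second bound in (4).

The Gramian $G_k=\sum_{j<k}A^jBB^T(A^j)^T$ satisfies
$$G_k\ge\sum_{i<\lfloor k/n\rfloor}A^{in}G_n(A^{in})^T\ge c\,\mathrm{diag}(kI,I).$$
Hence $x$ can be steered to the origin with $\|w\|^2\le C(|u|^2/k+|S^ks|^2)\le C|x|^2/k$. By (6), the resulting states satisfy $|x_j|\le C|x|$. Thus $\|\Theta_k^{11}\|\le C/k$, which is the first bound in (4).

Now let $x=(0,s)$, so that $A^jx$ decays geometrically. The optimal free trajectory $(x_j')$ from any $x'$ satisfies $|x_j'|\le C|x'|$, by (6) and the bound on $P_k$. With respect to the bilinear form of the cost, it is orthogonal to every trajectory starting at the origin. Therefore
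$$x^TP_kx'=\rho\sum_{j<k}(A^jx)^TQx_j',$$
and so $|P_kx|\le C\rho|s|$.

Again by (6), the cost of an input $w$ applied from $x$ exceeds that of the zero input by at least $\|w\|^2-C\rho|s|\|w\|$. The optimal free input thus has $\|w\|\le C\rho|s|$, and $|F_kx|\le C\rho\sqrt k\,|s|$. Since $0\le H-P_k\le\Delta_k$ and $\Theta_k^{22}\le\Theta_n^{22}\le CI$,
$$|(H-P_k)x|^2\le\|\Delta_k\|\,|F_kx|^2_{\Theta_k^{22}}\le C\rho^2|s|^2.$$
This proves the last bounds in (4) and (5). ∎

Applying Theorem 3.2 with $\nu=\lfloor\gamma\rfloor$, $\beta=C/\gamma$ and $\sigma=c/\gamma^2$ yields
$$N_{\mathscr C}\le C\gamma.\tag{7}$$

Fix a sufficiently large constant $k_1\ge n$, and let $k_0$ be the least $k\ge k_1$ with $\|S^k\|\le\rho$. Then $k_0=O(\log\gamma)$, and $k_0=k_1$ if $S$ is absent. The next lemma reduces stability to the undamped coordinates.

**Lemma 4.3.** *Let $k_0\le k\le\gamma$, $\Psi\in\mathscr C$, and $v(u)\doteq V_k(u,0)$. Then $\nabla v(0)=0$ and $c\rho kI\le\nabla^2v\le(C/k)I$. The cone $\mathcal K\doteq\{|s|\le|u|\}$ is forward invariant under (3). On this cone, $|u^+|\le(1+C/k)|u|$ and*
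$$Uu=u^++b_u\left(b_u^T\nabla v(u^+)+r\right),\qquad|r|\le C\rho|u^+|.\tag{8}$$
*If trajectories in $\mathcal K$ decay exponentially, uniformly in the initial state, then the closed loop is globally exponentially stable.*

*Proof:* The bounds on $v$ follow from Lemma 3.1 and (4). These also give $x^+=(I+BB^TH)^{-1}Ax$ for some $H\in\mathscr I_k$, so that $|x^+-Ax|\le C|x|/k$.

In $\mathcal K$, it follows that $|s^+|\le(\|S\|+C/k)|u|$ and $\big||u^+|-|u|\big|\le C|u|/k$. This proves invariance when $k_1$ is large. Outside $\mathcal K$, one has $|x|\le2|s|$ and $|s^+|\le(\|S\|+C/k)|s|$. Trajectories therefore decay exponentially while they remain outside, and the step entering $\mathcal K$ at most doubles the norm.

Finally, (8) holds with
$$r=B^T\left(\nabla V_k(u^+,s^+)-\nabla V_k(u^+,0)\right)+(0,b_s)^T\nabla V_k(u^+,0).$$
Both terms are $O(\rho|u^+|)$, by Lemma 3.1 and the last bound in (4). ∎

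### B. Plants without a lone oscillatory mode

**Theorem 4.4.** *If $A$ has at most one eigenvalue on the unit circle, then $N_{\mathscr C}\le k_0+1$. If $A$ has at least two undamped modes, then $c\gamma\le N_{\mathscr Q}\le N_{\mathscr C}\le C\gamma$.*

*Proof:* For the first assertion, take $k=k_0$. If $U$ is absent, then $\mathcal K=\{0\}$. If $U=\pm1$, then (8) gives $|u|\ge(1+c\rho k-C\rho)|u^+|$, and this factor exceeds one when $k_1$ is large. Lemma 4.3 applies in both cases.

For the second assertion, (7) is the upper bound. Take $k=\lfloor\kappa\gamma\rfloor$, with $\kappa>0$ small. By (5), $\widehat\Delta\doteq(\Delta_k)_{uu}\ge2aI$, where $a=c/k$.

Let $b_1$ be the orthogonal projection of $b_u$ onto the invariant subspace of one undamped mode. By controllability, $b_1$ and $b_u-b_1$ are both nonzero. Hence there is a fixed unit vector $h$ with $h^Tb_1>0>h^Tb_u$. Set
$$g\doteq\Theta_k^{22}F_k(\widehat\Delta^{-1}h,0),\qquad\phi(z)\doteq\frac{a\,(g^Tz)^2}{2(1-a\,h^T\widehat\Delta^{-1}h)}.$$
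This defines a payoff in $\mathscr Q$. Since $g^T(\Theta_k^{22})^{-1}g=h^T\widehat\Delta^{-1}h$, evaluation of the envelope gives $\nabla^2V_k=P_k+aF_k^Tgg^TF_k$.

By (5), $F_k^Tg=\bar h+O(\rho k)$, where $\bar h\doteq(h,0)$. The closed loop matrix is therefore
$$A-aBB^T\bar h\bar h^TA+O(\rho k+a^2).$$
Let $\lambda$ be an eigenvalue of the chosen mode, with unit eigenvector $\zeta$ of $U$. As $\lambda$ is simple, the closed loop has an eigenvalue
$$\lambda\left(1-a\,(h^Tb_u)\,h^T\zeta\zeta^*b_u\right)+O(\rho k+a^2).$$
The real part of $h^T\zeta\zeta^*b_u$ is $h^Tb_1$ or $\frac12h^Tb_1$. This eigenvalue thus has modulus at least $1+c/k-C(\kappa^2/k+1/k^2)$, which exceeds one for small $\kappa$ and large $\gamma$. ∎

### C. One oscillatory mode: quadratic payoffs and periodic orbits

For the rest of this section, the eigenvalues of $U$ are exactly $e^{\pm i\theta}$, with $\theta=2\pi\alpha\in(0,\pi)$. Coordinates are chosen so that $U$ is the rotation $R_\theta$ and $b_u=e_2$.

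**Theorem 4.5.** *$N_{\mathscr Q}\le k_0+1$.*

*Proof:* Take $k=k_0$. For a quadratic payoff, $v(u)=\frac12|u|_H^2$, and (8) becomes
$$u^+=Eu+O(\rho|u|),\qquad E\doteq(I+e_2e_2^TH)^{-1}R_\theta.$$
Since $\|E-R_\theta\|\le C/k_1$, the matrix $E$ has non-real eigenvalues and an eigenbasis with bounded condition number. Both eigenvalues have modulus
$$(\det E)^{1/2}=(1+H_{22})^{-1/2}\le1-c\rho k.$$
In the norm defined by that basis, each step contracts by the factor $1-c\rho k+C\rho<1$. Lemma 4.3 completes the proof. ∎

Non-quadratic payoffs can exploit rational approximations to $\alpha$. Dirichlet's theorem states that, for every real $N\ge1$, there are coprime integers $p,q$ with $1\le q\le N$ and $|q\alpha-p|<1/N$. Taking $N=\sqrt\gamma$ shows that
$$\sqrt\gamma\le D_\alpha(\gamma)\le\gamma.\tag{9}$$

**Theorem 4.6.** *There is a constant $\kappa>0$ with the following property. Whenever $k_0\le k\le\kappa D_\alpha(\gamma)$, there is a piecewise affine $\Psi\in\mathscr C$, vanishing near the origin, whose closed loop with horizon $k+1$ has a nonzero asymptotically stable periodic orbit.*

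*Proof:* The constants $c,C$ below do not depend on $\kappa$, which is taken small. By (1), after cancelling any common factor, there are coprime $p,q$ with
$$|q\alpha-p|\le1/D_\alpha(\gamma)\le\kappa/k,\qquad\rho k^2q^2\le\kappa^2.\tag{10}$$

*1) A periodic trajectory.* Define
$$\omega\doteq\frac{2\pi p}q,\qquad\delta\doteq\frac{2(\cos\omega-\cos\theta)}{\sin\theta},\qquad E\doteq(I-\delta e_2e_1^T)R_\theta.$$
Then $q|\delta|\le C\kappa/k$. Direct multiplication gives
$$ET=TR_\omega,\qquad T\doteq\begin{bmatrix}1&0\\-\delta/2&\sin\omega/\sin\theta\end{bmatrix}.$$
By (9) and (10), $T\to I$ as $\gamma\to\infty$, so it may be assumed that $\|T\|,\|T^{-1}\|\le2$. Set
$$u_t\doteq TR_{\omega t+\pi/(4q)}e_1,\qquad Z\doteq-\delta\sum_{j\ge0}S^jb_se_1^TE^{-j},\qquad Ju\doteq(u,Zu).$$
Then $\|Z\|\le C$, and $x_t=Ju_t$ is a $q$-periodic trajectory of the plant, with input
$$w_{t-1}=-\delta e_1^Tu_t.\tag{11}$$

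Let $\mathcal X\doteq\{0,u_1,\dots,u_q\}$. The set $T^{-1}\mathcal X$ consists of the centre and vertices of a regular polygon. Its radii and chords have directions in $\frac\pi{4q}+\frac\pi{2q}\mathbb Z$, so each makes an angle of at least $\pi/(4q)$ with the vertical. As $T$ preserves first coordinates, every difference $d$ of two points of $\mathcal X$ satisfies
$$|d|\le4q|d_1|.\tag{12}$$

*2) A quadratic form that is positive on these differences.* By (5) and (10),
$$\widehat\Delta\doteq J^T\Delta_kJ\ge2aI,\qquad a=c/k.$$
The vector $B-Je_2$ has zero $u$-component. Hence (5) also gives
$$\hat b\doteq\widehat\Delta^{-1}J^T\Delta_kB=e_2+O(\rho k).$$
There is consequently a symmetric matrix $H$ such that
$$H\hat b=\delta e_1-J^TP_kB,\qquad H=\begin{bmatrix}a&\delta\\\delta&0\end{bmatrix}+O(\rho k).\tag{13}$$
Indeed, the displayed matrix satisfies the first equation with a residual $O(\rho k)$, which is removed by adding a multiple of a reflection.

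For $d$ as in (12), the bounds on $q|\delta|$ and $\rho k^2q^2$ yield
$$d^THd\ge(1-C\kappa)\,a\,d_1^2,\qquad|Hd|\le(1+C\kappa)\,a\,|d_1|.$$
Thus $M\doteq H-H\widehat\Delta^{-1}H$ satisfies, for $d\ne0$ and small $\kappa$,
$$d^TMd\ge\left(1-C\kappa-\tfrac12(1+C\kappa)^2\right)a\,d_1^2>0.\tag{14}$$

*3) The terminal payoff.* For $u\in\mathcal X$, define
$$g(u)\doteq\Theta_k^{22}F_kJ\widehat\Delta^{-1}Hu,\qquad z(u)\doteq F_kJ(u-\widehat\Delta^{-1}Hu),$$
so that $g(u')^Tz(u)=u'^TMu$. Set
$$\phi(z)\doteq\max_{u'\in\mathcal X}\left\{g(u')^Tz-\tfrac12u'^TMu'\right\}.$$
At $z=z(u)$, the term indexed by $u'$ equals $\frac12u^TMu-\frac12(u-u')^TM(u-u')$. By (14), the unique maximizer is $u'=u$. Hence $\phi$ is affine near $z(u)$, with gradient $g(u)$. The term $u'=0$ shows that $\phi\ge0$ and that $\phi$ vanishes near the origin. Thus $\Psi=-\gamma^2\phi\in\mathscr C$.

*4) The closed loop.* Since $g(u)=\Theta_k^{22}(F_kJu-z(u))$, Lemma 3.1 gives
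$$\nabla V_k(x)=P_kx+\Delta_kJ\widehat\Delta^{-1}Hu\qquad\text{for all }x\text{ near }Ju.$$
By (13), $B^T\nabla V_k(Ju)=\delta e_1^Tu$. Comparison with (3) and (11) shows that $(Ju_t)$ is an orbit of the closed loop.

Near each point of this orbit, the closed loop is affine with linear part $(I+BB^TP_k)^{-1}A$. This is the closed loop matrix for $\Psi=0$, which is stable by Theorem 4.5. The orbit is therefore asymptotically stable. ∎

### D. One oscillatory mode: stability for all concave payoffs

The feedback in (8) acts along the vector field $e_2\,\partial_2v$. By convexity, this field has positive flux through circles, and so it removes energy on average. A trajectory samples that flux only at finitely many displaced points. The following lemma shows that the resulting loss is *quadratic* in the displacement. Here $\langle\cdot\rangle$ denotes the mean over the unit circle $\mathbb T$.

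**Lemma 4.7.** *There is an absolute constant $c_0>0$ with the following property. Let $v:\mathbb R^2\to\mathbb R$ satisfy $\nabla v(0)=0$ and $\mu I\le\nabla^2v\le\varepsilon I$, where $0<\mu\le\varepsilon$. Let $\chi:\mathbb T\to\mathbb R^2$ be measurable, with $|\chi(\zeta)-\zeta|\le\eta$, and set $f\doteq(\partial_2v)\circ\chi$. Then*
$$\langle\chi_2f\rangle\ge\frac\mu8+\frac{c_0}{2\varepsilon}\langle f^2\rangle-\frac\varepsilon{c_0}\eta^2.\tag{15}$$

*Proof:* After dividing $v$ by $\varepsilon$, assume that $\varepsilon=1$. On the closed unit disc $\mathbb D$, define the Lipschitz function
$$h(\zeta)\doteq(\partial_2v)(\zeta_1,\zeta_2/2).$$
Almost everywhere, $(\nabla^2v)^2\le\nabla^2v$. Hence $|\nabla h|^2\le2\partial_2h$, and also $\partial_2h\ge\mu/2$. By the divergence theorem,
$$\Lambda\doteq\langle\zeta_2h\rangle=\frac1{2\pi}\int_{\mathbb D}\partial_2h\ge\frac\mu4,\qquad\int_{\mathbb D}|\nabla h|^2\le4\pi\Lambda.$$

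Let $\bar h$ be the mean of $h$ over $\mathbb D$. Apply Poincaré's inequality on $\mathbb D$ and the trace inequality on its left and right halves [14, Ch. 5]. These bound the squared $L^2$ norm of $h-\bar h$, on both $\mathbb T$ and the vertical diameter, by an absolute multiple of $\Lambda$. Convexity and $\nabla v(0)=0$ imply that $h\ge0$ on the upper half of that diameter and $h\le0$ on the lower half. On one of these halves, $|h-\bar h|\ge|\bar h|$. Consequently,
$$\langle h^2\rangle\le C_0\Lambda\tag{16}$$
for an absolute constant $C_0\ge1$.

For $\zeta\in\mathbb T$, let $g\doteq\nabla v(\chi(\zeta))-\nabla v(\zeta_1,\zeta_2/2)$, so that $g_2=f-h$. A convex function with $1$-Lipschitz gradient satisfies the cocoercivity inequality
$$|g|^2\le g^T\left(\chi(\zeta)-(\zeta_1,\zeta_2/2)\right).$$
The right-hand side is at most $\eta|g|+\frac12\zeta_2(f-h)$. Therefore
$$\zeta_2(f-h)\ge|g|^2-\eta^2\ge(f-h)^2-\eta^2.$$
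Set $c_0\doteq1/(4C_0)$. By (16), $c_0\langle f^2\rangle\le\langle(f-h)^2\rangle+\Lambda/2$. Taking means gives
$$\langle\zeta_2f\rangle\ge\Lambda+\langle(f-h)^2\rangle-\eta^2\ge\frac\mu8+c_0\langle f^2\rangle-\eta^2.$$
Replacing $\zeta_2$ by $\chi_2$ loses at most $\eta\langle f^2\rangle^{1/2}\le\frac{c_0}2\langle f^2\rangle+\frac1{2c_0}\eta^2$. Since $c_0\le\frac14$, (15) follows. ∎

The main result can now be proved.

**Theorem 4.8.** *Let Assumptions 2.1 and 4.1 hold, and suppose that the eigenvalues of $A$ on the unit circle are exactly $e^{\pm2\pi i\alpha}$, with $0<\alpha<\frac12$. Then, for all sufficiently large $\gamma$,*
$$c\,D_\alpha(\gamma)\le N_{\mathscr C}\le C\,D_\alpha(\gamma).$$

*Proof:* The lower bound follows from Theorem 4.6, since $k_0=O(\log\gamma)$ and $D_\alpha(\gamma)\ge\sqrt\gamma$.

For the upper bound, first let $k_0\le k\le\gamma$, and let $p,q$ be coprime with $1\le q\le k$ and $|\alpha-p/q|\le q^{-2}$. Fix $\Psi\in\mathscr C$, and consider a trajectory starting at a nonzero point of $\mathcal K$. Replacing $v$ by $|u_0|^{-2}v(|u_0|\,\cdot)$ preserves the bounds in Lemma 4.3, so assume that $|u_0|=1$. Then $|u_t|\le C$ for $t\le q$. Define
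$$f_t\doteq\partial_2v(u_t),\qquad\bar f\doteq\Big(\frac1q\sum_{t=1}^qf_t^2\Big)^{1/2}.$$
Equation (8) reads $R_\theta u_{t-1}=u_t+(f_t+r_t)e_2$, with $|r_t|\le C\rho$. Squaring and summing yields
$$\frac{1-|u_q|^2}{2q}\ge\frac1q\sum_{t=1}^q(e_2^Tu_t)f_t-C\rho.\tag{17}$$

The same equation gives $|u_t-R_\theta^tu_0|\le q\bar f+Cq\rho$. The points $R_{2\pi p/q}^tu_0$, for $1\le t\le q$, are equally spaced on $\mathbb T$, and each is within $2\pi/q$ of $R_\theta^tu_0$. Let $\chi$ equal $u_t$ on the arc of length $2\pi/q$ centred at the $t$-th of these points. Since $q\rho\le1/q$, Lemma 4.7 applies with
$$\eta=q\bar f+C/q,\qquad\mu=c\rho k,\qquad\varepsilon=C/k.$$
Substitution in (17) gives
$$\frac{1-|u_q|^2}{2q}\ge\rho k\left(c-\frac Ck-\frac{C\gamma^2}{k^2q^2}\right)+k\bar f^{\,2}\left(c-\frac{Cq^2}{k^2}\right).$$
Hence there are constants $\kappa\in(0,1)$ and $L>1/\kappa$ such that, for large $k$, the conditions
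$$q\le\kappa k,\qquad kq\ge L\gamma\tag{18}$$
imply $|u_q|^2\le(1-c\rho kq)|u_0|^2$. By Lemma 4.3, horizon $k+1$ is then safe.

Now take $k=\lceil LD_\alpha(\gamma)\rceil$, which is large and exceeds $k_0$ by (9). If $k>\gamma$, the upper bound follows from (7). Otherwise, Dirichlet's theorem provides coprime $p,q$ with
$$q\le\kappa k,\qquad|q\alpha-p|<\frac1{\kappa k}\le\frac1q.$$
For this $q$, one has $1/\|q\alpha\|_{\mathbb Z}>\kappa k>D_\alpha(\gamma)$. Definition (1) then forces $\gamma/q\le D_\alpha(\gamma)$, so that $kq\ge L\gamma$. Thus (18) holds, and $N_{\mathscr C}\le k+1$. ∎

**Corollary 4.9.** *Under the hypotheses of Theorem 4.8, the following hold as $\gamma\to\infty$.*

1. *$N_{\mathscr C}\ge c\sqrt\gamma$.*
2. *For $\frac12\le\tau<1$, $N_{\mathscr C}=O(\gamma^\tau)$ if and only if $\inf_qq^{\tau/(1-\tau)}\|q\alpha\|_{\mathbb Z}>0$. In particular, $N_{\mathscr C}\asymp\sqrt\gamma$ if and only if $\alpha$ is badly approximable.*
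3. *$N_{\mathscr C}\asymp\gamma$ if $\alpha$ is rational, and $N_{\mathscr C}=o(\gamma)$ otherwise.*

*Proof:* Item 1 follows from (9). If $\alpha=p/q$, then $D_\alpha(\gamma)\ge\gamma/q$, which settles items 2 and 3 for rational $\alpha$.

For irrational $\alpha$, the $q$-th term in (1) is at most $\gamma^\tau q^{-\tau}\|q\alpha\|_{\mathbb Z}^{\tau-1}$, with equality at $\gamma=q/\|q\alpha\|_{\mathbb Z}$. This proves item 2. For any $q_0$, the terms with $q\le q_0$ are bounded in $\gamma$, and the others are at most $\gamma/q_0$. This proves item 3. ∎

## V. Examples

### A. An explicit periodic orbit at horizon two

Consider
$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\Phi=-I,\qquad\gamma>6.$$

*Quadratic payoffs:* The Hessian $H$ of $V_1$ satisfies $H\ge\rho I$. It also satisfies $H_{11}\le1+\rho$, since the input $-1$ steers $e_1$ to the origin. With horizon two, the closed loop eigenvalues are the roots of
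$$(1+H_{22})\lambda^2-H_{12}\lambda+1.$$
They lie in the open unit disc, because $H_{22}>0$ and $|H_{12}|\le\frac12(H_{11}+H_{22})<2+H_{22}$. Horizon one fails for $\Psi=0$. Hence $N_{\mathscr Q}=2$.

*A non-quadratic payoff:* Let $\Psi=-\gamma^2\phi$, where
$$\phi(z)=\max\left\{0,\ \ |4\rho z_1-z_2|-\tfrac12+8\rho,\ \ 2|\rho z_1+z_2|-2+2\rho\right\}.$$
From $x_0=(\xi,y)$, the endpoint is $x_2=(-\xi-w_0,\,w_1-y)$. An input is optimal if
$$\nabla\phi(x_2)=\left(w_0+\rho(\xi+w_0),\ -w_1\right).$$
As $\rho<1/36$, this condition holds in both rows below.

| $x_0$ | $(w_0,w_1)$ | $x_2$ | $\nabla\phi(x_2)$ |
|---|---|---|---|
| $(4,2)$ | $(0,1)$ | $(-4,-1)$ | $(4\rho,-1)$ |
| $(-2,4)$ | $(0,2)$ | $(2,-2)$ | $(-2\rho,-2)$ |

Since $\phi$ is even, the closed loop has the orbit
$$(4,2)\to(-2,4)\to(-4,-2)\to(2,-4)\to(4,2).$$
At every point of this orbit, the regulator plans to act one step later, and so it never acts. By Corollary 4.9, a horizon of order $\gamma$ is needed to be safe for all of $\mathscr C$.

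### B. Dependence on the frequency

Replace $A$ by $R_{2\pi\alpha}$. For each $\alpha\in(0,\frac12)$, Theorem 4.5 shows that $N_{\mathscr Q}$ remains bounded as $\gamma\to\infty$. In contrast, $N_{\mathscr C}\asymp\gamma$ for $\alpha=8/21\approx0.381$, while $N_{\mathscr C}\asymp\sqrt\gamma$ for $\alpha=(3-\sqrt5)/2\approx0.382$.

## VI. Conclusions

A horizon that stabilizes a linear regulator for every concave quadratic terminal payoff can be too short, by an arbitrarily large factor, for general concave payoffs. For controllable, Lyapunov stable, single input plants with a strictly concave quadratic running payoff, the two horizons differ by a power of $\gamma$ exactly when there is a single undamped mode and it is oscillatory. In that case, the horizon for concave payoffs is determined, within plant dependent constants, by rational approximation of the frequency. Plants with several inputs or with growing modes are covered here only by the upper bound of Theorem 3.2.
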